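\documentclass[reqno, 10pt]{amsart}

\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\no}{\noindent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\numberwithin{equation}{section}

\title[Largest order statistics without mixing]
{On the largest order statistics of stationary sequences without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $K$ largest order statistics of stationary sequences with continuous marginal distribution $F$, under no mixing condition. Under the normalization $n(1-F)$, their limit laws are exactly the laws of the $K$ lowest points over a unit interval of an affine invariant planar point process of intensity at most one. Each of them is attained by a function of an iid sequence. With no normalization at all, we show that every limit copula of the two largest order statistics lies under an explicit curve, which is best possible. In particular these two statistics are never asymptotically independent. We also prove that no algorithm decides whether some normalized limit law of the two largest is carried by a given rational polygonal set and has means in the ratio $1:3$.
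\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

How do the largest values of a long sample depend on each other? For iid samples with a continuous parent the answer is given by Sanfins and Valle \cite{sv}. The copula of the $K$ largest order statistics converges to a single limit, the $K$-extremal copula, and the rank correlations between its first and last coordinates vanish as $K\to\infty$. They observe that weakly dependent stationary sequences can have the same limit. Here we ask what stationarity by itself implies.

Under mixing conditions the possible limits are known. Welsch \cite{welsch} and Mori \cite{mori76} described those of the two largest order statistics by one concave function, and Mori \cite{mori77} and Hsing \cite{hsing87,hsing88} treated every $K$ through Poisson cluster processes. This description is still the basis of statistical work on the top two values \cite{bh}. Without mixing, O'Brien, Torfs and Vervaat \cite{otv} identified the limits of the random sup measures of a sequence as the stationary self-similar ones, see also \cite{ls}. A sup measure records maxima over time intervals and loses lower order statistics that occur close to the maximum. Kupsa and Lacroix \cite{kl} found all limit laws for the hitting times of an arbitrary sequence of rare events. Exceedances of increasing thresholds are more constrained, because they are nested and must behave well at every sample size.

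We first describe all limit laws of the $K$ largest order statistics under the usual normalization, and show that ergodicity excludes none of them. We then obtain two results for $K=2$. The first gives the exact region of the unit square that limit copulas can occupy. It needs no mixing, no domain of attraction and no convergence of the marginals. The second shows that a natural feasibility problem for the limit laws is undecidable, so there is no effective counterpart of the Welsch--Mori theorem for all stationary sequences. Finally, the limit copula of the first and the $K$th largest order statistics can stay close to any prescribed copula as $K\to\infty$.

Section \ref{sec:stat} contains the results and comments on them. The proofs are collected in Section \ref{sec:proofs}.

\section{Statements}
\label{sec:stat}

Throughout, $(X_j)_{j\in\Z}$ is strictly stationary with a continuous marginal distribution function $F$. We write $M_{1,n}\ge M_{2,n}\ge\cdots$ for the order statistics of $X_1,\dots,X_n$. They have continuous distributions, so their copula is unique. Put
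\begin{equation}
\label{eq:norm}
T^{(n)}=\big(n(1-F(M_{1,n})),\dots,n(1-F(M_{K,n}))\big),
\end{equation}
and let $\mathcal L_K$ be the set of laws on $[0,\infty]^K$ that are the weak limit of $T^{(n)}$, as $n\to\infty$, for some stationary sequence. When $F$ is in a max-domain of attraction, this is the classical affine normalization up to a monotone change of each coordinate. We call $(X_j)$ a \emph{function of an iid sequence} if $X_j=f((\varepsilon_{j+i})_{i\in\Z})$ with $f$ measurable and $(\varepsilon_j)$ iid. Such a sequence is ergodic.

We consider locally finite point processes on $\R\times[0,\infty)$, with multiple points allowed and with the vague topology. A point $(t,y)$ has \emph{time} $t$ and \emph{level} $y$. Low levels stand for large observations. Let $T_k(\xi)$ be the $k$th lowest level among the points of $\xi$ with time in $(0,1)$, or $\infty$ if there are fewer than $k$ of them. Put $T(\xi)=(T_1(\xi),\dots,T_K(\xi))$ and $D_s(t,y)=(t/s,sy)$. We say that $\xi$ is \emph{admissible} if its law is invariant under time shifts and under every $D_s$, $s>0$, and
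\begin{equation}
\label{eq:mean}
\E\,\xi([0,1]\times[0,y])\le y\qquad\text{for all }y>0 .
\end{equation}
By invariance, the mean measure of such a process is $\theta\,dt\,dy$ with $0\le\theta\le1$. Mixtures of admissible processes are admissible.

\begin{theorem}
\label{thm:rep}
For a probability law $\pi$ on $[0,\infty]^K$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\pi\in\mathcal L_K$;
\item[(ii)] $\pi$ is the law of $T(\xi)$ for an admissible $\xi$;
\item[(iii)] for every continuous $F$ there is a function of an iid sequence, with marginal $F$, for which $T^{(n)}$ converges weakly to $\pi$.
\end{enumerate}
\end{theorem}

The role of affine invariance is taken from \cite{mori77,hsing87,otv}. Here only the vector (\ref{eq:norm}) is assumed to converge, and the converse gives an ergodic sequence with prescribed marginal. For partial sums, a realization theorem in the same spirit is due to Aaronson and Weiss \cite{aw}.

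If $T_K(\xi)<\infty$ almost surely, then $T(\xi)$ has continuous marginals, and the copula of $(M_{1,n},\dots,M_{K,n})$ converges to the survival copula of $T(\xi)$. The Poisson process gives the $K$-extremal copula.

Another example will be extremal for us. Let $\log_2Z$ be uniform on $[0,1]$. Given $Z$, let $\cdots\subset\Lambda_0\subset\Lambda_1\subset\cdots$ be uniformly shifted arithmetic progressions in $\R$, where $\Lambda_m$ has density $2^mZ$. Give the level $2^mZ$ to the points of $\Lambda_m\setminus\Lambda_{m-1}$, for $m\in\Z$. We call the result the \emph{dyadic process}. It is admissible, since $D_s$ multiplies densities and levels by the same factor and the set $\{2^mZ:m\in\Z\}$ has a scale invariant law.

\medskip

We now turn to copulas. A \emph{limit copula} is the pointwise limit, as $n\to\infty$, of the copula of $(M_{1,n},M_{2,n})$ for some stationary sequence. No convergence of the marginals is required. Let
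$$
\chi(z)=\frac{z-1-\log z}{\log 2},
$$
and define the continuous nondecreasing function $\Phi$ on $[0,1]$ by
\begin{equation}
\label{eq:Phi}
\Phi(\chi(c))=1-\chi(2c)\quad\text{for }\tfrac12\le c\le1,
\qquad \Phi(u)=1\quad\text{for }u\ge\chi(\tfrac12).
\end{equation}
Its graph rises from $\Phi(0)=2-1/\log2\approx0.557$ and reaches $1$ at $u=1-1/\log4\approx0.279$.

\begin{theorem}
\label{thm:curve}
{\rm(a)} Let $0<u<1$. There is a finite constant $c(u)$ such that, for every stationary sequence with continuous marginal and every $N\ge2$,
$$
\sum_{n=2}^N\frac{\PP(M_{2,n}\le x_n)-\Phi(u)}{n}\le c(u),
$$
where $x_n$ is the smallest number with $\PP(M_{1,n}\le x_n)=u$. Hence
$$
\liminf_{n\to\infty}\PP(M_{2,n}\le x_n)\le\Phi(u).
$$
There is a function of an iid sequence for which $\PP(M_{2,n}\le x_n)\to\Phi(u)$ for every $u\in(0,1)$.

{\rm(b)} Let $u,v\in(0,1)$. The identity $C(u,v)=u$ holds for every limit copula $C$ if and only if $v\ge\Phi(u)$.
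\end{theorem}

Thus no limit copula has mass above the graph of $\Phi$, and no lower curve has this property. In particular, the two largest order statistics of a stationary sequence are never asymptotically independent, nor asymptotically negatively quadrant dependent. For iid sequences the corresponding curve is $u(1-\log u)$ \cite{sv}.

\begin{remark}
The maximum of $\Phi(u)-u$ is $\log_2(16/9)\approx0.830$, attained at $c=2/3$. So a stationary sequence cannot have exactly one exceedance of $x_n$ with limiting probability larger than this. Part (a) has no analogue for the first and third largest values: the dyadic process has $T_1\le2\le T_3$ almost surely.
\end{remark}

The obstruction behind Theorem \ref{thm:curve} is the one found by de Bruijn and Erd\H os \cite{dbe}: a growing set of points cannot be evenly spaced at all stages. Their optimal sequence, studied further by Ramshaw \cite{ramshaw}, also proceeds by halving. Their bounds concern the longest and shortest gaps, whereas here we need a sharp bound on an average over pairs of adjacent gaps.

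\medskip

For an iid sequence the limit satisfies $\E T_2=2\,\E T_1$. In general we have the following.

\begin{proposition}
\label{prop:mean}
If $\xi$ is admissible and $\E T_1(\xi)<\infty$, then $\E T_2(\xi)\le3\,\E T_1(\xi)$. Equality holds if and only if, for each $y>0$, the times of the points of level at most $y$ form almost surely an arithmetic progression without multiple points.
\end{proposition}

The equality case looks very rigid, but it is rich enough to contain arbitrary computations. By a \emph{rational polygonal set} we mean a finite union of convex hulls of finite subsets of $\mathbb Q^2$.

\begin{theorem}
\label{thm:undec}
There is no algorithm that, given a rational polygonal set $A$, decides whether some $\pi\in\mathcal L_2$ satisfies
\begin{equation}
\label{eq:problem}
\pi(A)=1\qquad\text{and}\qquad\int(3s-t)\,\pi(ds,dt)=0 .
\end{equation}
Consequently, there is no algorithm that, given a continuous piecewise affine function $f$ with rational data, decides whether $\int f\,d\pi>0$ for all $\pi\in\mathcal L_2$ with finite means.
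\end{theorem}

By Theorem \ref{thm:rep}, the same is true if only functions of iid sequences are allowed.

\begin{remark}
Theorem \ref{thm:undec} concerns joint laws and uses the condition on the means. We do not know whether the problem stays undecidable without that condition. We also do not determine the pointwise infimum of the limit copulas below the graph of $\Phi$.
\end{remark}

Our last result contrasts with the decay of Spearman's rho and Kendall's tau proved in \cite{sv}.

\begin{proposition}
\label{prop:dense}
For every bivariate copula $C$ and every $\epsilon>0$ there is a function of an iid sequence with the following property. For all large $K$, the copula of $(M_{1,n},M_{K,n})$ converges as $n\to\infty$ to a copula within uniform distance $\epsilon$ of $C$.
\end{proposition}

\section{Proofs}
\label{sec:proofs}

We use standard facts on tightness and Palm measures, for which see \cite{kall}. The map $T$ is continuous at every configuration with no point at times $0$ and $1$. It is therefore almost surely continuous under any law invariant by time shifts.

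\begin{lemma}
\label{lem:avg}
Let $\eta$ be invariant under time shifts and satisfy (\ref{eq:mean}). Let $\log S_N$ be independent of $\eta$ and uniform on an interval of length $N$. Then, along a subsequence, $T(D_{S_N}\eta)$ converges in law to $T(\xi)$ for an admissible $\xi$.
\end{lemma}

\no\textbf{Proof:} The processes $D_{S_N}\eta$ are shift invariant and satisfy (\ref{eq:mean}), so they are tight. A subsequential limit $\xi$ is shift invariant, and it satisfies (\ref{eq:mean}) by Fatou's lemma on open boxes. The laws of $S_N$ and $sS_N$ are within total variation distance $|\log s|/N$, so $\xi$ is invariant under $D_s$. The continuity of $T$ finishes the proof. $\square$

\bigskip

\no\textbf{Proof of Theorem \ref{thm:rep}:} Clearly (iii) implies (i). Assume (i), put $U_j=1-F(X_j)$, and let $V$ be uniform on $[0,1]$ and independent of the sequence. The process $\eta=\sum_j\delta_{(j-V,U_j)}$ satisfies the hypotheses of Lemma \ref{lem:avg}. The time interval $(0,s)$ contains the indices $1,\dots,\lfloor s\rfloor$ and at most one more, and $sU_{\lfloor s\rfloor+1}\to\infty$ in probability. So the law of $T(D_s\eta)$ tends to $\pi$ as $s\to\infty$. The lemma, with $\log S_N$ uniform on $[0,N]$, gives (ii).

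Now let $\xi$ be admissible with intensity $\theta$. We construct the sequence in (iii) in three steps. All random objects below are independent and attached to integer sites in the same way at each site. The result is thus a function of an iid sequence.

\smallskip
\emph{Step 1: gluing copies of $\xi$.} For each $r\ge2$, declare each integer an $r$-marker with probability $e^{-(r+2)^2}$. An $r$-block is an interval $[j,j')$ between consecutive $r$-markers. On each $r$-block put $\sigma_r(t)=r^2+rW$, where $W$ is uniform on $[0,1]$ and attached to the left marker. Put $\sigma_1\equiv1$. Then $\sigma_r<\sigma_{r+1}$, and the cells
$$
\{(t,y):\ t\in B,\ \sigma_r(t)<\log(1/y)\le\sigma_{r+1}(t)\},\qquad r\ge1,\quad B\text{ an }(r+1)\text{-block},
$$
partition the strip $\R\times(0,1/e)$. Fill each cell with the restriction of its own copy of $\xi$, attached to the left marker of $B$ and shifted to it. The resulting process $\eta$ has mean measure $\theta\,dt\,dy$ on the strip.

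Fix $a>1$ and consider the rectangle $[-an,an]\times[1/(an),a/n]$. Put $r=\lfloor\sqrt{\log n}\rfloor$. For large $n$, the rectangle lies between the curves given by $\sigma_{r-1}$ and $\sigma_{r+2}$. Since $n<e^{(r+1)^2}$, with probability tending to one $[-an,an]$ contains no marker of order $r$, $r+1$ or $r+2$. The probability that $\sigma_r(0)$ or $\sigma_{r+1}(0)$ is within $\log a$ of $\log n$ is at most $4\log a/r$. So with probability tending to one the rectangle lies in a single cell. Given this event, $D_n\eta$ has the law of $\xi$ on $[-a,a]\times[1/a,a]$. For fixed $a'$, both $D_n\eta$ and $\xi$ have on average at most $2a'/a$ points in $[-a',a']\times[0,1/a]$. Letting $a\to\infty$, we conclude that $D_n\eta\to\xi$ in law.

\smallskip
\emph{Step 2: completing the intensity.} Put $m(y)=\lceil y^{-1/2}\rceil$. Add to $\eta$ a Poisson process on the strip with intensity $(1-\theta)\,dt\,dy/m(y)$, counting a point of level $y$ with multiplicity $m(y)$. The probability of adding a point to $[-an,an]\times(0,a/n]$ is $O(n^{-1/2})$. So we still have $D_n\eta\to\xi$, and now $\eta$ has mean measure $dt\,dy$ on the strip.

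\smallskip
\emph{Step 3: moving the points to distinct sites.} We use the stationary queue of Loynes \cite{loynes}. The $A_j$ points with time in $(j-1,j]$ join a queue at time $j$, in order of level. At each integer time the first point in the queue, if there is one, is served. Let $S_0=0$ and $S_j-S_{j-1}=A_j-1$. Since $\E A_j=1/e$, the ergodic theorem gives $S_j=-(1-1/e)j+o(|j|)$. So the queue length $Q_j=\sup_{i\le j}(S_j-S_i)$ is finite and $Q_j=o(|j|)$ almost surely. A point that arrives at time $j$ is served by time $j+Q_j$.

Let $U_j$ be the level of the point served at time $j$. If there is none, take $U_j$ uniform on $(1/e,1)$. Every point is served exactly once, so by stationarity $\PP(U_0\le y)=y$ for $y<1/e$. Hence $U_0$ is uniform on $(0,1)$. Points with time $O(n)$ are displaced by $o(n)$, and the queue preserves the order of arrival. Therefore $\sum_j\delta_{(j/n,nU_j)}\to\xi$ in law. The sequence $X_j=F^{-1}(1-U_j)$ has marginal $F$ and satisfies $1-F(X_j)=U_j$. The continuity of $T$ gives (iii). $\square$

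\bigskip

The proof of Theorem \ref{thm:curve} rests on a function of the gaps between exceedances that can only decrease when gaps merge. Fix $0<u<\chi(1/2)$ and let $b\in(1,2)$ satisfy $\chi(1/b)=u$. Put $\kappa=(2-b)/(b-1)$ and
$$
R(x)=\min\{1,(2-1/x)_+\}-\kappa\,(1-1/x)_+,\qquad 0<x\le\infty .
$$
The function $R$ is nondecreasing on $(0,1]$ and decreasing on $[1,\infty]$, and $R(b/2)=R(b)=2-2/b$. So $R\ge R(b)$ on $[b/2,b]$ and $R\le R(b)$ elsewhere. A direct integration gives
\begin{equation}
\label{eq:gamma}
\gamma:=\frac1{\log2}\int_{b/2}^bR(x)\frac{dx}x=\Phi(u)-\kappa u .
\end{equation}
Note that $0<R(b)\le\gamma\le1$ and $1-\kappa=R(\infty)<\gamma$.

\begin{lemma}
\label{lem:pot}
There is a function $r:(0,\infty]\to\R$, bounded on $[a,\infty]$ for every $a>0$, such that $r\ge r(\infty)$, the function $xr(x)$ is subadditive on $(0,\infty)$, and
\begin{equation}
\label{eq:drift}
r(e^{-\delta}x)-r(x)\le\delta\,(\gamma-R(x))+(2+\kappa)\delta^2\qquad(\delta>0,\ 0<x\le\infty).
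\end{equation}
\end{lemma}

\no\textbf{Proof:} Let $g(0)=0$ and
$$
g(x)=x\int_1^x(R(t)-\gamma)\frac{dt}t,\qquad 0<x\le b .
$$
Then $g'(x)=g(x)/x+R(x)-\gamma$. Moreover $xg''(x)$ equals
$$
-\gamma<0\ \text{ on }(0,\tfrac12),\qquad 2-\gamma>0\ \text{ on }(\tfrac12,1),\qquad 1-\kappa-\gamma<0\ \text{ on }(1,b).
$$
By (\ref{eq:gamma}), $g(b)=2g(b/2)$ and $g'(b)=g'(b/2)$. For $s\le b$ we have $R(s/2)\le R(s)$. Hence $\int_{s/2}^s(\gamma-R(t))\,dt/t$ is nonincreasing in $s$, and it vanishes at $s=b$. This gives
\begin{equation}
\label{eq:half}
2g(s/2)\ge g(s),\qquad 0<s\le b .
\end{equation}

Fix $1\le s<3b/2$, and consider $G(x)=g(x)+g(s-x)$ on $[x_0,x_1]$, where $x_0=(s-b)_+$ and $x_1=\min(s,b)/2\ge1/2$. We claim that $G$ attains its minimum at an endpoint.

First let $x\ge1/2$. If $s-x\le1$, then $g'(x)\le g'(s-x)$ by convexity on $[1/2,1]$. If $s-x>1$, then $g'(s-x)\ge g'(b)=g'(b/2)\ge g'(x)$. So $G'(x)\le0$ in both cases. Next consider $x_0<x<1/2$. As long as $s-x>1$ we have $G''(x)<0$. Afterwards $G''(x)=-\gamma/x+(2-\gamma)/(s-x)$, which is increasing in $x$. So on this range $G'$ first decreases and then possibly increases, ending at $G'(1/2)\le0$. Thus $G'$ changes sign at most once on $(x_0,x_1)$, from positive to negative, and the claim follows.

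For $1\le s\le b$, the claim and (\ref{eq:half}) give
\begin{equation}
\label{eq:sub}
g(p)+g(q)\ge g(p+q),\qquad p+q=s .
\end{equation}
For $s<1$ and $\alpha_1+\alpha_2=1$, we have
$$
\frac{g(\alpha_1s)+g(\alpha_2s)-g(s)}s=\sum_{i=1}^2\alpha_i\int_{\alpha_i}^1(\gamma-R(st))\frac{dt}t .
$$
This is at least its value at $s=1$, because $R$ is nondecreasing on $(0,1]$. So (\ref{eq:sub}) holds for all $s\le b$. For $b<s<3b/2$, it gives $G(x_0)=g(s-b)+2g(b/2)\ge G(x_1)$. The claim then yields
\begin{equation}
\label{eq:swap}
g(p)+g(q)\ge g(b/2)+g(p+q-b/2)\qquad\text{if }p<b/2,\ q\le b,\ p+q>b .
\end{equation}

Define
$$
xr(x)=\inf\Big\{\sum_ig(p_i):\ 0<p_i\le b,\ \sum_ip_i=x\Big\},\qquad r(\infty)=\min_{0<x\le b}\frac{g(x)}x,
$$
with the infimum over finite decompositions. The minimum exists because $g(x)/x\to\infty$ as $x\downarrow0$. Clearly $xr(x)$ is subadditive and $r\ge r(\infty)$. By (\ref{eq:sub}), $xr(x)=g(x)$ for $x\le b$. If $x>b$, repeated use of (\ref{eq:sub}) and (\ref{eq:swap}) removes all parts smaller than $b/2$ without increasing the sum. So the infimum is attained with all $p_i\in[b/2,b]$. This proves the boundedness of $r$.

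For $x\le b$, the left side of (\ref{eq:drift}) is $\int_{e^{-\delta}x}^x(\gamma-R(t))\,dt/t$, and (\ref{eq:drift}) follows from $|tR'(t)|\le2+\kappa$. For $b<x<\infty$, take an optimal decomposition with parts in $[b/2,b]$. Subadditivity gives
$$
r(e^{-\delta}x)-r(x)\le\sum_i\frac{p_i}x\big(r(e^{-\delta}p_i)-r(p_i)\big),
$$
and (\ref{eq:drift}) follows from $R(p_i)\ge R(b)\ge R(x)$. For $x=\infty$ it follows from $R(\infty)<\gamma$. $\square$

\bigskip

\no\textbf{Proof of Theorem \ref{thm:curve}:} The bound in (a) is trivial if $\Phi(u)=1$, so let $u<\chi(1/2)$ and keep the notation above. The thresholds $x_n$ are nondecreasing, so the sets $E_n=\{j\in\Z:X_j>x_n\}$ decrease. Almost surely each of them is empty or unbounded in both directions.

Let $L_n$ be the distance between the last element of $E_n$ in $(-\infty,0]$ and the first in $[1,\infty)$, with $L_n=\infty$ if $E_n$ is empty. On $\{0\in E_n\}$, let $\ell$ and $\ell'$ be the first two gaps of $E_n$ to the right of $0$. By stationarity they have the same law on this event, and
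\begin{equation}
\label{eq:bias}
\E[f(L_n);L_n<\infty]=\E[\ell f(\ell);0\in E_n]
\end{equation}
for bounded $f$.

Let $N_n$ be the number of elements of $E_n$ in $\{1,\dots,n\}$. Counting the last one, and then the last two, we get
\begin{align*}
\E\min(N_n,1)&=\E[\min(\ell,n);0\in E_n]=\E\min(1,n/L_n),\\
\E\min(N_n,2)&=\E[\min(\ell+\ell',n);0\in E_n]\\
&\ge\E[\min(2\ell,n);0\in E_n]=\E\min(2,n/L_n).
\end{align*}
The inequality comes from $\min(\ell+\ell',n)\ge\frac12\min(2\ell,n)+\frac12\min(2\ell',n)$. Put $v_n=\PP(M_{2,n}\le x_n)=\PP(N_n\le1)$. Then
$$
u=\E(1-n/L_n)_+\qquad\text{and}\qquad v_n\le\E\min\{1,(2-n/L_n)_+\}.
$$
Together with (\ref{eq:gamma}), this gives
\begin{equation}
\label{eq:reward}
\gamma-\E R(L_n/n)\le\Phi(u)-v_n .
\end{equation}

Next we show that, for every $m>0$,
\begin{equation}
\label{eq:merge}
\E\,r(L_{n+1}/m)\le\E\,r(L_n/m).
\end{equation}
On the event $\{E_{n+1}=\emptyset\}$ this holds pointwise, since $r\ge r(\infty)$. On its complement, which is shift invariant, each gap of $E_{n+1}$ is a finite union of gaps of $E_n$. By (\ref{eq:bias}), the two sides restricted to the complement are the mean sums per site of $\ell\,r(\ell/m)$ over the gaps of $E_{n+1}$ and of $E_n$. Subadditivity gives (\ref{eq:merge}).

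Let $\Psi_n=\E\,r(L_n/n)$ and $\delta_n=\log(1+1/n)$. By (\ref{eq:merge}), (\ref{eq:drift}) and (\ref{eq:reward}),
$$
\Psi_{n+1}\le\E\,r(e^{-\delta_n}L_n/n)\le\Psi_n+\delta_n(\Phi(u)-v_n)+(2+\kappa)\delta_n^2 .
$$
We have $\Psi_{N+1}\ge r(\infty)$, $\Psi_2\le\sup_{[1/2,\infty]}r$ and $|\delta_n-1/n|\le n^{-2}$. Summing over $2\le n\le N$ proves the bound in (a).

For the dyadic process, the points of level at most $y$ form a uniformly shifted progression whose density $z$ has $\log z$ uniform on $[\log(y/2),\log y]$. Therefore
$$
\PP(T_1>y)=\E(1-z)_+,\qquad \PP(T_2>y)=\E\min\{1,(2-z)_+\}.
$$
For $1\le y\le2$ these are $\chi(y/2)$ and $1-\chi(y)$. For $y\le1$ they are $1-y/\log4$ and $1$. So $\PP(T_1>y)$ decreases strictly from $1$ to $0$ on $[0,2]$, and on this interval
\begin{equation}
\label{eq:dyadic}
\PP(T_2>y)=\Phi(\PP(T_1>y)).
\end{equation}
The sequence that Theorem \ref{thm:rep} associates with the dyadic process thus has $v_n\to\Phi(u)$ for every $u\in(0,1)$. This completes (a).

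For (b), let the copulas $C_n$ of $(M_{1,n},M_{2,n})$ converge to $C$. Since $M_{2,n}\le M_{1,n}$, we have $C_n(u,v_n)=u$. By (a), a subsequence of $(v_n)$ converges to some $v^*\le\Phi(u)$. Copulas are uniformly Lipschitz, so $C(u,v^*)=u$. Hence $C(u,v)=u$ for $v\ge\Phi(u)$.

Conversely, let $v<\Phi(u)$. Let $\xi$ be the unit Poisson process with probability $\epsilon$, and the dyadic process otherwise. The survival copula $C$ of $(T_1(\xi),T_2(\xi))$ is a limit copula by Theorem \ref{thm:rep}. Choose $s$ and $t$ with $\PP(T_1>s)=u$ and $\PP(T_2>t)=v$. By (\ref{eq:dyadic}), $\PP(T_2>s)\to\Phi(u)$ as $\epsilon\to0$. So $s<t$ for small $\epsilon$, and the Poisson component gives
$$
u-C(u,v)=\PP(T_1>s,\ T_2\le t)>0 . \quad\square
$$

\bigskip

\no\textbf{Proof of Proposition \ref{prop:mean}:} Consider the times of the points of level at most $1$, and let $N(\tau)$ be their number in $(0,\tau)$. By invariance, $\PP(T_k>\tau)=\PP(N(\tau)<k)$. As $T_1<\infty$, this stationary process is almost surely nonempty. Let $\E^0$ denote integration under its unnormalized Palm measure, and let $\ell_1,\ell_2,\dots$ be the successive gaps, with zero gaps at multiple points. They form a stationary sequence and $\E^0\ell_1=1$.

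Counting the last $k$ points in $(0,\tau)$ gives $\E\min(N(\tau),k)=\E^0\min(\ell_1+\dots+\ell_k,\tau)$. Hence
$$
\sum_{i=1}^k\PP(T_i>\tau)=\E^0(\ell_1+\dots+\ell_k-\tau)_+ .
$$
Integrating in $\tau$, we get $\E T_1=\frac12\E^0\ell_1^2$ and $\E T_1+\E T_2=\frac12\E^0(\ell_1+\ell_2)^2$. It follows that
$$
3\,\E T_1-\E T_2=\tfrac12\,\E^0(\ell_1-\ell_2)^2 .
$$
This is nonnegative, and it vanishes exactly when all gaps are equal. By scale invariance, the level $1$ can be replaced by any $y>0$. $\square$

\bigskip

A Turing machine with one two-way tape is \emph{immortal} if it runs forever from some state and some tape content, where the tape may have infinitely many nonblank cells. Hooper \cite{hooper} proved that immortality is undecidable. We first turn this into a problem on real sequences. The coding of half tapes by real numbers is the usual one for piecewise affine systems, see \cite{bbkpt}.

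\begin{lemma}
\label{lem:machine}
From a Turing machine one can compute rational polygonal sets $\Gamma_1,\Gamma_2\subset[1,5/4]^2$ such that:
\begin{enumerate}
\item[(i)] each ray from the origin meets each $\Gamma_j$ in a convex set, possibly empty;
\item[(ii)] the machine is immortal if and only if there is a sequence $(h_m)_{m\ge0}$ with $(h_m,h_{m+j})\in\Gamma_j$ for all $m\ge0$ and $j=1,2$.
\end{enumerate}
\end{lemma}

\no\textbf{Proof:} Let the alphabet be $\{0,\dots,B-1\}$. Code an infinite word $\alpha$ by $\sum_{k\ge1}2\alpha_k(2B)^{-k}$. The codes of words beginning with $a$ lie in $J_a=[2a,2a+1]/(2B)$, and these intervals are disjoint. Deleting a first letter $a$ is the affine bijection $x\mapsto2Bx-2a$ from $J_a$ onto $[0,1]$, and prefixing $a$ is its inverse. In the other direction, decode any $x\in[0,1]$ by $\omega(x)=a\,\omega(2Bx-2a)$ if $x\in J_a$, and by $\omega(x)=000\cdots$ if $x$ is in no $J_a$. The map $\omega$ turns these affine maps back into deletion and prefixing.

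A configuration consists of a state and two words, the left one starting next to the head and the right one starting under it. Call a \emph{situation} a triple $i$ of a state and two first letters in which the machine does not halt. Let $J_i^0$ and $J_i^1$ be the intervals of these two letters. One step in situation $i$ acts on the two codes by rational affine maps $f_i^e:J_i^e\to[0,1]$, $e=0,1$, which are compositions of deletions and prefixings. Write $i\to i'$ if the state of $i'$ is the one reached by this step. By coding and decoding, the machine is immortal exactly when there is an infinite sequence with
\begin{equation}
\label{eq:run}
i_k\to i_{k+1},\qquad x_k^e\in J_{i_k}^e,\qquad x_{k+1}^e=f_{i_k}^e(x_k^e)\qquad(k\ge0,\ e=0,1).
\end{equation}

A \emph{label} is a pair $\sigma=(e,i)$ with $e\in\Z/4\Z$ and $i$ a situation. Put $J_\sigma=J_i^{e\bmod2}$ and $f_\sigma=f_i^{e\bmod2}$. Choose rationals $p_\sigma\in[1,9/8]$ such that the quotients $p_\tau/p_\sigma$ are distinct for distinct ordered pairs $\sigma\ne\tau$. Then choose a rational $0<\delta<1/8$ so small that the intervals $P_\sigma=[p_\sigma,p_\sigma+\delta]$ are disjoint, and so are the quotient sets $P_\tau/P_\sigma$, $\sigma\neq\tau$. Both choices can be made by a finite search.

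Let $\Gamma_1$ be the union of the rectangles $(p_\sigma+\delta J_\sigma)\times(p_\tau+\delta J_\tau)$ over $\sigma=(e,i)$ and $\tau=(e+1,i')$, where $i'=i$ if $e$ is even and $i\to i'$ if $e$ is odd. Let $\Gamma_2$ be the union of the segments
$$
\{(p_\sigma+\delta x,\ p_\tau+\delta f_\sigma(x)):x\in J_\sigma\}
$$
over all $\sigma=(e,i)$ and $\tau=(e+2,i')$. Each piece is convex and lies in $P_\sigma\times P_\tau$ with $\sigma\ne\tau$. A ray meets at most one such square, which proves (i).

A solution of (\ref{eq:run}) gives a sequence as in (ii), namely $h_{2k+e}=p_{(2k+e,\,i_k)}+\delta x_k^e$. Conversely, each term of a sequence as in (ii) is uniquely of the form $p_\sigma+\delta x$ with $x\in[0,1]$. Drop the first term if its label has odd $e$. The conditions $\Gamma_1$ and $\Gamma_2$ then say precisely that (\ref{eq:run}) holds. $\square$

\bigskip

\no\textbf{Proof of Theorem \ref{thm:undec}:} Given a machine, take $\Gamma_1$ and $\Gamma_2$ from Lemma \ref{lem:machine} and put $A=A_1\cup A_2\cup A_3$, where
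\begin{align*}
A_j&=\{w\,(2^{-j}h,h'):(h,h')\in\Gamma_j,\ 1\le w\le4\},\qquad j=1,2,\\
A_3&=\{(s,t):1\le t\le5,\ 0\le s\le t/6\}.
\end{align*}
This is a rational polygonal set, because $\bigcup_{1\le w\le4}wP$ is the convex hull of $P\cup4P$ when $P$ is convex. On $A$ we have $1\le t\le5$. The ratio $s/t$ lies in $[2/5,5/8]$ on $A_1$, in $[1/5,5/16]$ on $A_2$ and in $[0,1/6]$ on $A_3$. We show that (\ref{eq:problem}) has a solution in $\mathcal L_2$ if and only if the machine is immortal.

\smallskip
Suppose that the machine is immortal, and take $(h_m)$ as in Lemma \ref{lem:machine}. Place points of level $h_0$ at the integers, and points of level $2^mh_m$ at the odd multiples of $2^{-m}$, for $m\ge1$. Call $m$ the generation of such a point, the integers having generation $0$. Let $\eta$ be this configuration shifted in time by a uniform variable on $[0,1]$. It is shift invariant, and it satisfies (\ref{eq:mean}) since $h_m\ge1$.

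An open interval $I$ of length at most $1$ contains a unique lowest point $p$. Let the next lowest point have generation $m$, and let $p$ have generation $m-j$, with $j\ge1$. Then $I$ contains $p$ and a point at distance $2^{-m}$ from it, but no point at distance $2\cdot2^{-m}$ from it. So $|I|=w2^{-m}$ with $1\le w\le4$. The two lowest levels in $I$, multiplied by $|I|$, form the pair $w(2^{-j}h_{m-j},h_m)$. This pair is in $A_j$ if $j\le2$, and in $A_3$ if $j\ge3$. Thus $T(D_s\eta)\in A$ for $s\le1$.

A uniformly shifted progression of density $z$ has a number $N$ of points in $(0,s)$ with $\E\min(N,2)=\min(2,zs)=2\min(1,zs/2)$. Each level set of $\eta$ is empty or is such a progression. Therefore
$$
\PP(T_1(D_s\eta)\le y)+\PP(T_2(D_s\eta)\le y)=2\,\PP(T_1(D_{s/2}\eta)\le y/2).
$$
Apply Lemma \ref{lem:avg} with $\log S_N$ uniform on $[-N,0]$. The admissible limit $\xi$ has $T(\xi)\in A$, as $A$ is closed. Its marginals are continuous, so the last identity passes to the limit and gives
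$$
\PP(T_1>y)+\PP(T_2>y)=2\,\PP(T_1>y/2).
$$
Integrating in $y$, we get $\E T_2=3\,\E T_1$. By Theorem \ref{thm:rep}, the law of $T(\xi)$ is a solution of (\ref{eq:problem}) in $\mathcal L_2$.

\smallskip
Conversely, suppose that (\ref{eq:problem}) has a solution, and represent it by an admissible $\xi$. By Proposition \ref{prop:mean} and invariance, we can fix a realization with two properties:
\begin{enumerate}
\item[(1)] for every rational $y>0$, the points of level at most $y$ form a progression without multiple points;
\item[(2)] for every open interval $I$ with rational endpoints, the two lowest levels in $I$, multiplied by $|I|$, form a pair in $A$.
\end{enumerate}
The progressions are nested, so each has finite index in the later ones. Hence they change only at a discrete set of levels, which is unbounded by (2). Let $y_0<y_1<\cdots$ be consecutive levels of change, and let $d_m$ be the spacing at level $y_m$.

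The ratio $d_{m-1}/d_m$ is an integer larger than $1$. If it were at least $3$, two points of level $y_m$ would be adjacent in the progression. An interval around them would then give a pair with equal coordinates, which is not in $A$. So $d_m=2^{-m}d_0$. Put $h_m=y_md_m$.

Let $j\in\{1,2\}$ and $m\ge j$, and take a point $p$ of level $y_{m-j}$. In any subinterval of $(p-2d_m,p+2d_m)$ containing $p$ and $p+d_m$, the two lowest levels are $y_{m-j}$ and $y_m$. By (2) and the closedness of $A$,
\begin{equation}
\label{eq:ray}
w\,(2^{-j}h_{m-j},h_m)\in A\qquad\text{for all }1\le w\le4 .
\end{equation}
Taking $w=1$ and $w=4$ shows that $1\le h_m\le5/4$ for $m\ge1$. For $m>j$, the ratio of the coordinates then places the points (\ref{eq:ray}) in $A_j$.

By Lemma \ref{lem:machine}(i), the set of $\lambda>0$ with $\lambda(h_{m-j},h_m)\in\Gamma_j$ is an interval $[\lambda_0,\lambda_1]$, which is therefore nonempty. By the definition of $A_j$, (\ref{eq:ray}) implies $[1,4]\subset[\lambda_0,4\lambda_1]$. So $\lambda_0\le1\le\lambda_1$, that is, $(h_{m-j},h_m)\in\Gamma_j$. The sequence $(h_m)_{m\ge1}$ shows that the machine is immortal. Hooper's theorem now gives the first assertion.

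\smallskip
For the second assertion take $f(s,t)=3s-t+\operatorname{dist}((s,t),A)$, with the distance in the maximum norm. This function is continuous and piecewise affine, and its rational data are computable from $A$. By Theorem \ref{thm:rep} and Proposition \ref{prop:mean}, every $\pi\in\mathcal L_2$ with finite means has $\int f\,d\pi\ge0$, with equality exactly when (\ref{eq:problem}) holds. $\square$

\bigskip

\no\textbf{Proof of Proposition \ref{prop:dense}:} Let $\widehat C$ be the survival copula of $C$, and fix an integer $k>4/\epsilon$. Let $(I,J)$ take values in $\{1,\dots,k\}^2$ with $\PP(I\le i,J\le j)=\widehat C(i/k,j/k)$. Fix an integer $q\ge2$. Given $(I,J)$, let $\xi$ be a Poisson process of intensity $q^{-k-I}$ in which every point has multiplicity $q^{k+I-J}$. Its conditional mean measure is $q^{-J}\,dt\,dy$, so $\xi$ is admissible.

Given $(I,J)$, the variable $q^{-k-I}T_1$ is standard exponential. By the law of large numbers, $T_K/K\to q^J$ as $K\to\infty$. Hence, letting first $K\to\infty$ and then $q\to\infty$,
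$$
\PP\big(T_1\le q^{k+i+1/2},\ T_K\le Kq^{j+1/2}\big)\longrightarrow\widehat C(i/k,j/k),\qquad 1\le i,j\le k,
$$
and the two marginal probabilities tend to $i/k$ and $j/k$. Copulas are $1$-Lipschitz in each variable. So for some $q$ and all large $K$, the copula of $(T_1,T_K)$ is within $\epsilon/2$ of $\widehat C$ on the grid, and hence within $\epsilon$ everywhere. Its survival copula is then within $\epsilon$ of $C$. The sequence built from $\xi$ in the proof of Theorem \ref{thm:rep} does not depend on $K$, so it has the required property. $\square$

\end{document}
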